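\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqq}{\coloneqq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Trajectories of Convex SGD Are Exactly the Monotone Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which curves constant-stepsize stochastic gradient descent (SGD) can follow on smooth convex losses when the dimension is unrestricted.
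The last-iterate analysis of \citet{sk26} rests on the stability of SGD under the deletion of a block of updates.
We prove that this is the only constraint: a Lipschitz curve is a uniform limit of SGD trajectories if and only if it is an orbit of a monotone operator, which need not be a gradient.
Every such curve is attained with additive noise and stepsize $1/\sqrt T$, and also under interpolation with stepsize $1/\beta$.
In particular, convex SGD can run around a circle and can reproduce the gradient descent--ascent dynamics of a convex--concave game, so its drift is in general not descent on any implicit regularizer.
Gaussian noise at small stepsizes cannot sustain such motion, in any dimension.
As an application of the construction, we locate the largest stable stepsize of SVRG with last-iterate snapshots and epoch length $m$ at $1/(\beta\log m)$, up to a factor of $(\log\log m)^2$.
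\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the shape of the path that stochastic gradient descent (SGD) takes on a smooth convex problem. The objective is
$$
    F(x)\eqq\E_{z\sim\cZ}[f(x;z)],
$$
where each loss $f(\cdot;z)$ is convex and $\beta$-smooth. With a stepsize $0<\eta<2/\beta$ and independent samples $z_t\sim\cZ$, the iterates are
\begin{align}\label{eq:sgd}
    x_{t+1}=x_t-\eta\nabla f(x_t;z_t).
    \qquad(t=0,\ldots,T-1)
\end{align}
Without noise the picture is classical. Small steps follow the gradient flow of $F$, whose orbits are self-contracted and never return to a point they have left~\citep{dls10}. Gradient noise of variance $\sigma^2$ adds a drift, which can move the iterate by a unit distance in about $1/(\eta\sigma)^2$ steps. This is the horizon on which SGD is normally analyzed, since the textbook stepsize for a problem of unit radius is $\eta=1/(\sigma\sqrt T)$.

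The drift is usually described as descent on an implicit regularizer~\citep{blanc20}, or by replacing SGD with a diffusion~\citep{lte17,lwa22}. These descriptions come from expansions in which the dimension is fixed. The guarantees of convex optimization, in contrast, hold uniformly over all dimensions, and much less is known about the dynamics that they cover.

A dimension-free constraint has recently emerged from work on the last iterate. Following \citet{attia25} and \citet{dd26}, \citet{sk26} proved an $\widetilde O(1/T)$ last-iterate rate under interpolation for every $\eta<2/\beta$. Their main tool is a run of SGD from which $h$ consecutive updates are deleted. This run is distributed as SGD delayed by $h$ steps, and its distance from the original run never increases. Consequently, if the iterates concentrate around a curve $u$, then
\begin{align}\label{eq:stable}
    s\mapsto\norm{u(s+h)-u(s)}\quad\text{is nonincreasing for every }h>0.
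\end{align}
Property \eqref{eq:stable} holds for gradient flows, but also for uniform motion on a circle. It uses only that the updates are nonexpansive, so one expects the gradient structure to impose further restrictions.

We show that it imposes none. Every Lipschitz curve that satisfies \eqref{eq:stable} is followed by SGD on some smooth convex problem, with high probability and in the Euclidean norm of the entire iterate. These curves are exactly the orbits of monotone operators. Thus, at the level of trajectories, stochastic convex minimization is as rich as deterministic learning in monotone games.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllc@{}}
\toprule
\textbf{Reference} & \textbf{Setting} & \textbf{Limiting motion} & \textbf{Cycles}\\
\midrule
\citet{brezis73} & convex, no noise & gradient flow & no\\
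\citet{lwa22} & label noise, fixed dimension & gradient flow of a regularizer & no\\
\citet{lwa22} & nonconvex, fixed dimension & diffusion on the minimizers & yes\\
\textbf{This work} (\cref{thm:main}) & convex, any dimension & exactly the monotone flows & yes\\
\textbf{This work} (\cref{thm:gauss}) & convex, Gaussian, any dimension & speed $O(s^{-1/2})$ at time $s$ & no\\
\bottomrule
\end{tabular}
\caption{Limits of constant-stepsize trajectories. The last row assumes additive noise and $\beta\eta\to0$.}
\label{tab:limits}
\end{table}

\subsection{Summary of contributions}

Our results, compared with earlier ones in \cref{tab:limits}, are the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
    \item \Cref{thm:main} characterizes the Lipschitz limits of convex SGD. The class does not shrink if one requires additive noise and a vanishing stepsize, or interpolation and the stepsize $1/\beta$. \Cref{thm:sim} is a finite-time version with a polynomially small error, in which a single problem reproduces all the orbits of a monotone field in a ball.

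    \item The proof builds a convex function under which the most recent samples form a queue in auxiliary coordinates of vanishing norm. Each sample traces a small loop as it decays. The areas of these loops cancel the antisymmetric part of the monotone field, which is the obstruction to its being a gradient (\cref{sec:proof}).

    \item \Cref{thm:gauss} shows that Gaussian noise obeys a stronger stability bound, which excludes closed orbits. So no diffusion with a convex potential and constant covariance sustains the rotation that SGD does.

    \item In \cref{app:svrg} we use the construction to show that SVRG with last-iterate snapshots can diverge once $\eta\gtrsim(\log\log m)^2/(\beta\log m)$. This is within $(\log\log m)^2$ of a stepsize that is always safe. It holds for the usual epoch lengths $m=\Theta(n)$ and for strongly convex losses with a common minimizer.
\end{enumerate}

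\paragraph{Open problems.}
Our problems depend on the stepsize, and their dimension is polynomial in $T$. We do not know the smallest dimension that suffices for a given accuracy, or whether generalized linear losses already produce all monotone flows. For SVRG, the factor $(\log\log m)^2$ remains open, as does divergence over infinitely many epochs in a fixed finite dimension.

\subsection{Additional related work}

\paragraph{Scaling limits of SGD.}
\citet{lwa22} derive the limit of SGD along a manifold of minimizers. They also give a nonconvex example in which state-dependent noise drives the iterate around a circle, which is the closest precedent we know. \citet{cs18} argue from a diffusion model that SGD cycles on deep networks. In high dimension, \citet{bgj22} obtain limits for summary statistics, and \citet{fw26} show that multi-pass SGD and its diffusion have different limits in multi-index models. These works compute the limit of a given model, whereas we describe all limits of the full iterate under convexity. \citet{dfkl20} rule out implicit regularizers as an explanation of generalization in stochastic convex optimization.

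\paragraph{Gradient curves and monotone operators.}
\citet{dl19} prove that sufficiently smooth, strongly self-contracted curves are gradient curves of convex functions, a noiseless counterpart of \cref{thm:main}. Our function is a supremum of affine functions, as in convex interpolation~\citep{thg17} and the lower bound of \citet{harvey19}. It combines the convex representation of monotone operators of \citet{fitz88} with the assignment structure of the sorted $\ell_1$ norm~\citep{slope15}. That a vanishing fast variable can leave an area term behind is familiar from rough path theory~\citep{fgl15}. Stochastic interpolation is developed by \citet{ho26} for oracles whose noise may depend on the query point. In \cref{thm:sim} the noise does not.

\paragraph{SVRG.}
\citet{jz13} proved linear convergence at $\eta=\Theta(1/\beta)$ when the snapshot is a random inner iterate, but ran their experiments with the last one. For last-iterate snapshots and $\mu$-strongly convex objectives, \citet{tan16} and \citet{hwl18} proved convergence when $\eta=O(\mu/\beta^2)$. Analyses at constant stepsizes average the snapshot or randomize its timing~\citep{sebbouh19,kovalev20}.

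\section{Setup and main result}
\label{sec:main}

\paragraph{Problem setup.}
An \emph{instance} consists of convex $\beta$-smooth losses, a distribution $\cZ$, and a stepsize $0<\eta<2/\beta$. It has \emph{additive noise} if $f(x;z)=F(x)-\ip{b_z}{x}$ with $\E b_z=0$. It is \emph{interpolating} if all its losses have a common minimizer $x^\star$. A possibly set-valued operator $A$ is \emph{monotone} if $\ip{g-g'}{u-u'}\geq0$ whenever $g\in A(u)$ and $g'\in A(u')$.

An instance on $\R^d\times\R^{d'}$ \emph{$\varepsilon$-traces} a curve $u\colon[0,1]\to\R^d$ \emph{in $T$ steps} if SGD started at $x_0=(u(0),0)$ satisfies
$$
    \Pr\Bigl[\max_{0\leq t\leq T}\norm{x_t-(u(t/T),0)}\leq\varepsilon\Bigr]\geq1-\varepsilon.
$$
The dimension $d'$ is arbitrary, but the additional coordinates count toward the error. We write $\Ball$ for the closed unit ball of $\R^d$, and $C$ for absolute constants that may change from line to line. The standard facts that we use are collected in \cref{app:aux}.

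\subsection{Main result}

\begin{theorem}
\label{thm:main}
For a Lipschitz curve $u\colon[0,1]\to\R^d$, the following are equivalent.
\begin{enumerate}[nosep,label=(\roman*),leftmargin=*]
    \item For every $\varepsilon>0$, some instance $\varepsilon$-traces $u$ in some number $T\geq1/\varepsilon$ of steps.
    \item The curve satisfies \eqref{eq:stable}.
    \item There is a maximal monotone operator $A$ on $\R^d$ with $-\dot u(s)\in A(u(s))$ for almost all $s$.
    \item There is $\sigma<\infty$ such that, for every $\varepsilon>0$ and all large $T$, the curve is $\varepsilon$-traced in $T$ steps by an instance with $\beta=1$, $\eta=1/\sqrt T$ and additive noise of norm at most $\sigma$, in which $x_0$ minimizes $F$.
    \item For every $\varepsilon>0$ there is $D<\infty$ such that, for all large $T$, the curve is $\varepsilon$-traced in $T$ steps by an interpolating instance with $\beta=\eta=1$ and $\norm{x_0-x^\star}\leq D$.
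\end{enumerate}
\end{theorem}

The substance of the theorem is that (ii) implies (iv) and (v). Both implications come from the following quantitative statement.

\begin{theorem}
\label{thm:sim}
There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $A\colon\R^d\to\R^d$ be monotone and $K$-Lipschitz, where $K\geq1$, with $\norm{A(u)}\leq1$ on $\Ball$. Let $\beta,\sigma>0$ and $0<\eta<2/\beta$, and assume that
$$
    \rho\eqq\sigma\sqrt{12K\eta/\beta}\leq1
    \qquad\text{and}\qquad
    n\geq C(\beta\eta\rho)^{-4}.
$$
Then there is a convex $\beta$-smooth function $F\geq0$ on $\R^d\times\R^{(2d+1)n}$ that vanishes on $\Ball\times\{0\}$, and there are orthonormal vectors $e_1,\ldots,e_n$ in the second factor, with mean $\bar e$, such that the following holds. For every solution $u\colon[0,\tau]\to\Ball$ of $\dot u=-A(u)$ with $\tau\leq1/\rho$, SGD started at $(u(0),0)$ on the uniformly sampled losses $f(x;i)=F(x)-\sigma\ip{e_i-\bar e}{x}$ satisfies
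$$
    \E\max_{0\leq t\leq\tau/\delta}\norm{x_t-(u(\delta t),0)}^2\leq C\rho(1+\tau),
    \qquad\text{where }\delta\eqq c\,\eta^2\sigma^2.
$$
\end{theorem}

Every point $(u(s),0)$ is a global minimizer, so gradient descent would not move, and the motion is due entirely to the noise. Its time scale is optimal up to the constant $c$, because nonexpansiveness gives $\E\norm{x_t-x_0}^2\leq t\eta^2\sigma^2$. As an example, take $A(u_1,u_2)=(u_2,-u_1)$ and fix $\beta$ and $\sigma$. With probability $0.99$, SGD stays within distance $0.1$ of a uniform rotation on the unit circle for $\Omega(\eta^{-1/2})$ full turns.

\section{Proof of main result}
\label{sec:proof}

We first prove that \eqref{eq:stable} is necessary. \Cref{sec:queue,sec:function,sec:track} then develop the construction, in units where the stepsize and the noise both have size one, and \cref{sec:finish} completes the proofs.

\subsection{The constraint imposed by deleting updates}

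The first lemma is a direct use of the virtual iterates of \citet{sk26} and of nonexpansiveness, as in \citet{hrs16}.

\begin{lemma}
\label{lem:necessary}
If an instance $\varepsilon$-traces $u$ in $T$ steps and $\varepsilon<1/2$, then for all integers $0\leq s\leq t\leq t+h\leq T$,
$$
    \norm{u(\tfrac{t+h}T)-u(\tfrac tT)}\leq\norm{u(\tfrac{s+h}T)-u(\tfrac sT)}+4\varepsilon.
$$
\end{lemma}

\begin{proof}
Set $\tilde x_h=x_0$, and update $\tilde x_r$ for $r\geq h$ by \eqref{eq:sgd} with the samples of the original run. Then $(\tilde x_{h+r})_r$ has the law of $(x_r)_r$. With positive probability, therefore, both $x_r$ and $\tilde x_{h+r}$ are within $\varepsilon$ of $(u(r/T),0)$ for all relevant $r$. The updates are nonexpansive, so $\norm{x_{t+h}-\tilde x_{t+h}}\leq\norm{x_{s+h}-\tilde x_{s+h}}$, and the triangle inequality gives the claim.
\end{proof}

\subsection{A queue of decaying samples}
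\label{sec:queue}

Let $E$ be a complex Hilbert space, regarded as a real one through the real part of its inner product. Define the antisymmetric form $\omega(a,a')\eqq\ip{\iu a}{a'}$. For real vectors $p,q,p',q'$, it is
$$
    \omega(p+\iu q,\,p'+\iu q')=\ip p{q'}-\ip q{p'}.
$$
Each index $i\in[n]$ will own a \emph{cell} $\xi_i=(y_i,w_i)\in\R\times E$. Sampling $i$ adds $(1,0)$ to its cell. Over the next $N$ steps, we want the cell to return to zero along the path
$$
    \Gamma(r;a)\eqq\bigl((1-r)^2,\;P(r)a\bigr),
    \qquad
    P(r)\eqq\sqrt{105}\,r(1-r)^2e^{-\iu r},
    \qquad r\in[0,1],
$$
where $a\in E$ is a slowly varying parameter. A sample of age $j$ is then at $\Gamma_j(a)\eqq\Gamma(j/N;a)$ and needs the gradient $G_j(a)\eqq\Gamma_j(a)-\Gamma_{j+1}(a)$. Note that $\Gamma_0=(1,0)$, that $\Gamma_N=0$, and that the first coordinate of $G_j$ is positive. For $\norm a,\norm{a'}\leq1$,
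\begin{align}\label{eq:profile}
    \norm{\Gamma_j(a)}\leq C,\qquad\norm{G_j(a)}\leq C/N,\qquad\norm{\Gamma_j(a)-\Gamma_j(a')}\leq C\norm{a-a'}.
\end{align}

\begin{lemma}
\label{lem:queue}
There is an absolute constant $c_0\in(0,1)$ such that, whenever $\norm a,\norm{a'}\leq c_0$,
$$
    \max_\pi\sum_{j\in\operatorname{dom}\pi}\ip{G_j(a)}{\Gamma_{\pi(j)}(a')}
    =\sum_{j=0}^{N-1}\ip{G_j(a)}{\Gamma_j(a')}
    =\frac12+\omega(a,a')+O(1/N).
$$
The maximum is over the injections $\pi$ from a subset of $\{0,\ldots,N-1\}$ into $\{0,\ldots,N-1\}$.
\end{lemma}

The first equality says that the best way to match two queues is by age, even when their parameters differ. The second says that, up to $O(1/N)$, the value of this matching depends on the parameters only through an antisymmetric term. A symmetric term would act as friction on the motion that we wish to produce.

\begin{proof}
Primes on $\Gamma$ and $P$ denote derivatives in $r$. Since $\Gamma(1;a)=\Gamma'(1;a)=0$,
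$$
    G_j(a)=\int_0^1\theta_j(r)\Gamma''(r;a)\,dr,
    \qquad
    \Gamma_k(a')=-\int_0^1\mathbf 1[k\leq Ns]\,\Gamma'(s;a')\,ds,
$$
where $\theta_j(r)$ is the length of $[\frac jN,\frac{j+1}N]\cap[0,r]$. Hence $\ip{G_j(a)}{\Gamma_k(a')}$ is the integral of $\theta_j(r)\mathbf 1[k\leq Ns]$ against the density
$$
    -\ip{\Gamma''(r;a)}{\Gamma'(s;a')}=4(1-s)-\ip{P''(r)a}{P'(s)a'}.
$$
As $|P''|\leq C$ and $|P'(s)|\leq C(1-s)$, this density is nonnegative for small $c_0$. For fixed $r$, the numbers $\theta_j(r)$ are nonnegative and nonincreasing in $j$. So $\sum_j\theta_j(r)\mathbf 1[\pi(j)\leq Ns]$ is largest when $\pi$ is the identity, which proves the first equality.

For the second, the sum equals $-\int_0^1\ip{\Gamma'(r;a)}{\Gamma(r;a')}\,dr+O(1/N)$. The first coordinate contributes $\int_0^12(1-r)^3dr=\frac12$. The second contributes $\ip{\iu a}{a'}$, because
$$
    \int_0^1P'\bar P=\int_0^1\Bigl(\tfrac12(|P|^2)'-\iu|P|^2\Bigr)=-105\,\iu\int_0^1r^2(1-r)^4dr=-\iu.\qedhere
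$$
\end{proof}

\subsection{A convex function that maintains the queue}
\label{sec:function}

Let $V$ be a real Hilbert space. Fix $0<\gamma\leq1/6$ and integers $N\geq1/\gamma$ and $n\geq4N$. A \emph{template} is a bounded set of tuples $(v,g,U,a)\in V\times V\times\R\times E$ with $\norm g^2\leq1/N$, $U\geq0$ and $\norm a\leq c_0$, in which every ordered pair of tuples satisfies
\begin{align}\label{eq:template}
    U'\geq U+\ip g{v'-v}+\omega(a,a').
\end{align}
Without the last term, \eqref{eq:template} would say that $U$ and $g$ are the value and a subgradient at $v$ of a convex function. The queue will supply the last term. For $v'\in V$ and $\xi=(\xi_1,\ldots,\xi_n)$, define
$$
    \Psi(v',\xi)\eqq\max\Bigl\{0,\;\sup\Bigl[U+\ip g{v'-v}-\frac12+\sum_{j\in\operatorname{dom}\iota}\ip{G_j(a)}{\xi_{\iota(j)}}\Bigr]\Bigr\}.
$$
The supremum is over the tuples of the template and the injections $\iota$ from a subset of $\{0,\ldots,N-1\}$ into $[n]$. This function is convex and, by \eqref{eq:profile}, $C/\sqrt N$-Lipschitz. Let $\Psi_\gamma(x)\eqq\min_p\{\Psi(p)+\frac\gamma2\norm{x-p}^2\}$ be its Moreau envelope, which is nonnegative, convex and $\gamma$-smooth.

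\begin{lemma}
\label{lem:function}
The function $\Psi_\gamma$ has the following properties.
\begin{enumerate}[nosep,label=(\roman*),leftmargin=*]
    \item Take a tuple $(v,g,U,a)$ of the template and distinct indices $\iota(0),\ldots,\iota(N-1)$. Let $\bar x$ have $v$ in $V$, $\Gamma_j(a)$ in cell $\iota(j)$, and zero elsewhere. Let $\bar G$ have $g$ in $V$, $G_j(a)$ in cell $\iota(j)$, and zero elsewhere. Then for all $x$,
    $$\ip{\nabla\Psi_\gamma(x)-\bar G}{x-\bar x}\geq-C/(\gamma N).$$
    \item If $U+\ip g{v'-v}\leq\frac12$ for all tuples, and $y_i\leq0$ and $w_i=0$ for all $i$, then $\Psi_\gamma$ and its gradient vanish at $(v',\xi)$.
    \item For every $x=(v',\xi)$ and every $i$, $\ip{\nabla_{\xi_i}\Psi_\gamma(x)}{\xi_i}\geq\norm{\nabla_{\xi_i}\Psi_\gamma(x)}^2/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=\nabla\Psi_\gamma(x)$ and $p=x-G/\gamma$, so that $G\in\partial\Psi(p)$ and $\norm G^2\leq C/N$.

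(i) By \cref{lem:queue} and \eqref{eq:template}, an affine piece that belongs to a tuple $(v',g',U',a')$ takes at $\bar x$ a value of at most
$$
    U'+\ip{g'}{v-v'}+\omega(a',a)+C/N\leq U+C/N.
$$
Since $U\geq0$, we get $\Psi(\bar x)\leq U+C/N$. The piece given by $(v,g,U,a)$ and $\iota$ has gradient $\bar G$, and its value at $\bar x$ is at least $U-C/N$. Therefore $\Psi(p)\geq\Psi(\bar x)+\ip{\bar G}{p-\bar x}-C/N$. Adding $\Psi(\bar x)\geq\Psi(p)+\ip G{\bar x-p}$ gives $\ip{G-\bar G}{p-\bar x}\geq-C/N$. Replacing $p$ by $x$ changes the left side by at most $\norm{G-\bar G}\norm G/\gamma\leq C/(\gamma N)$.

(ii) All affine pieces are nonpositive at such a point, and $0\leq\Psi_\gamma\leq\Psi$.

(iii) Let $p^0$ be $p$ with cell $i$ set to zero. The value of a piece at $p^0$ equals the value at $p$ of the piece that omits $i$ from the range of $\iota$. So $\Psi(p^0)\leq\Psi(p)$, and thus $\ip G{p-p^0}\geq0$, which is the claim.
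\end{proof}

\subsection{Tracking a path in the template}
\label{sec:track}

Let $e_i$ be the unit vector along $y_i$, let $\bar e=\frac1n\sum_ie_i$, and set $\lambda\eqq1/(\gamma N^2)\leq\gamma$. Given a function $q\colon V\to\R$ that is $\frac16$-smooth and $\nu$-strongly convex, with $0\leq\nu\leq\lambda$, define
\begin{align}\label{eq:H}
    H(v,\xi)\eqq q(v)+\frac\lambda2\norm\xi^2+\Psi_\gamma(v,\xi).
\end{align}
The next lemma is deterministic, and holds for every sequence of indices. The function $q$ and the perturbations $p_t$ are needed only in \cref{app:svrg}.

\begin{lemma}
\label{lem:track}
Let $i_0,\ldots,i_{T-1}\in[n]$, and let $M$ be the number of steps whose index also occurs among the preceding $N$ steps. Suppose that
$$
    x_{t+1}=x_t-\nabla H(x_t)+e_{i_t}-\bar e+p_t,\qquad p_t\in V.
$$
Let $(v_t,g_t,U_t,a_t)_{t=0}^T$ be tuples of the template, and put $r_t\eqq v_t-g_t-\nabla q(v_t)+p_t-v_{t+1}$. Then for all $t\leq T$,
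$$
    \norm{x_t-(v_t,0)}\leq(1-\nu)^{t/2}\norm{x_0-(v_0,0)}+C\sqrt{\mathcal E}+\sum_{s<T}\norm{r_s},
$$
where
$$
    \mathcal E\eqq N+\frac T{\gamma N}+\gamma N^2\Bigl(M+\frac Tn+N\sum_{s<T}\norm{a_{s+1}-a_s}^2\Bigr).
$$
\end{lemma}

\begin{proof}
We first remove the repetitions. Define $\bar\imath_t$ for $t=-N,\ldots,T-1$ in increasing order. If $t\geq0$ and step $t$ is not counted in $M$, let $\bar\imath_t=i_t$. Otherwise, choose $\bar\imath_t$ different from all $i_s$ with $|s-t|\leq N$ and from the preceding $N$ values of $\bar\imath$. This is possible as $n\geq4N$, and it makes any $N$ consecutive values of $\bar\imath$ distinct.

Let $\bar x_t=(v_t,\bar\xi_t)$ and $\bar G_t$ be as in \cref{lem:function}(i), for the $t$-th tuple and $\iota(j)=\bar\imath_{t-1-j}$. Then $\norm{\bar\xi_t}\leq C\sqrt N$. Subtracting $\bar G_t$ raises the age of each sample by one and empties the oldest cell, while adding $e_{\bar\imath_t}$ inserts a sample of age zero. By \eqref{eq:profile}, the cells of $\bar x_t-\bar G_t+e_{\bar\imath_t}$ are thus within $C\sqrt N\norm{a_{t+1}-a_t}$ of $\bar\xi_{t+1}$.

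Write $d_t=x_t-\bar x_t$, $Q=H-\Psi_\gamma$, $X=\nabla Q(x_t)-\nabla Q(\bar x_t)$ and $Y=\nabla\Psi_\gamma(x_t)-\bar G_t$. We obtain $d_{t+1}=d_t-X-Y+\zeta+r_t$, where $\zeta$ lies in the cells and
$$
    \norm\zeta^2\leq C\bigl(\mathbf 1[i_t\neq\bar\imath_t]+1/n+\lambda^2N+N\norm{a_{t+1}-a_t}^2\bigr).
$$
Expanding the square,
$$
    \norm{d_{t+1}-r_t}^2\leq\norm{d_t}^2-2\ip{d_t}X-2\ip{d_t}Y+2\ip{d_t}\zeta+3\norm X^2+3\norm Y^2+3\norm\zeta^2.
$$
Let $d_t^V$ and $d_t^\xi$ be the two components of $d_t$. Cocoercivity gives $3\norm X^2\leq\frac12\ip{d_t}X$, and strong convexity gives $\ip{d_t}X\geq\nu\norm{d_t^V}^2+\lambda\norm{d_t^\xi}^2$. Also, $2\ip{d_t}\zeta\leq\frac\lambda2\norm{d_t^\xi}^2+\frac2\lambda\norm\zeta^2$. By \cref{lem:function}(i), the two terms with $Y$ sum to at most $C/(\gamma N)$. Hence
$$
    \norm{d_{t+1}}\leq\sqrt{(1-\nu)\norm{d_t}^2+\epsilon_t}+\norm{r_t},
    \qquad
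    \epsilon_t\eqq\frac C{\gamma N}+\frac{C\norm\zeta^2}\lambda.
$$
Since $\sqrt{(b+b')^2+\epsilon}\leq b+\sqrt{b'^2+\epsilon}$ for nonnegative numbers, induction yields
$$
    \norm{d_t}\leq(1-\nu)^{t/2}\norm{d_0}+\Bigl(\sum_{s<t}\epsilon_s\Bigr)^{1/2}+\sum_{s<t}\norm{r_s}.
$$
Our choice of $\lambda$ gives $\sum_s\epsilon_s\leq C\mathcal E$. Passing from $\bar x_t$ to $(v_t,0)$ costs at most $C\sqrt N$.
\end{proof}

\subsection{From monotone operators to trajectories of SGD}
\label{sec:finish}

It remains to observe that the graph of a monotone operator is a template.

\begin{proof}[Proof of \cref{thm:sim}]
Set $c=\min\{c_0^2,\frac16\}$, $\kappa=\eta\sigma$, $\gamma=\beta\eta/12$ and $N=\lceil1/(\gamma\rho)\rceil$. Then
$$
    K\kappa^2=\gamma\rho^2,\qquad \frac1{\gamma\rho}\leq N\leq\frac2{\gamma\rho},\qquad N\kappa^2\leq2\rho,\qquad n\geq N^4.
$$
Take $V=\R^d$ and $E=\mathbb C^d$. To each $u\in\Ball$ assign the tuple
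$$
    v=\frac u\kappa,\qquad g=c\kappa A(u),\qquad U=\frac c2\bigl(1+\ip{A(u)}u\bigr),\qquad a=\sqrt{c/2}\,\bigl(u+\iu A(u)\bigr).
$$
It satisfies $\norm g^2\leq1/N$, $U\geq0$ and $\norm a\leq c_0$. For two such tuples, $\omega(a,a')=\frac c2(\ip u{A(u')}-\ip{A(u)}{u'})$, and therefore
$$
    U'-U-\ip g{v'-v}-\omega(a,a')=\frac c2\ip{A(u')-A(u)}{u'-u}\geq0.
$$
So the tuples form a template. Let $H$ be given by \eqref{eq:H} with $q=0$, and put $F(x)\eqq\frac{\kappa^2}\eta H(x/\kappa)$. This function is convex and $\frac{2\gamma}\eta$-smooth, hence $\beta$-smooth. It vanishes on $\Ball\times\{0\}$ by \cref{lem:function}(ii), because $U+\ip g{v'-v}\leq3c\leq\frac12$.

The rescaled iterates $x_t/\kappa$ obey the recursion of \cref{lem:track} with $p_t=0$. Apply that lemma with $T=\lfloor\tau/\delta\rfloor$ and the tuples of the points $u(\delta t)$. Since $\norm{\dot u}\leq1$,
$$
    \kappa\sum_t\norm{r_t}\leq TK\delta^2\leq\rho^2\tau\leq\rho,
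    \qquad
    \norm{a_{t+1}-a_t}\leq K\delta\leq\gamma\rho^2.
$$
Moreover, $\E M\leq TN/n$. It follows that
$$
    \E\mathcal E\leq N+T\Bigl(\frac1{\gamma N}+\frac{2\gamma N^3}n+\gamma^3N^3\rho^4\Bigr)\leq N+CT\rho.
$$
Thus $\kappa^2\,\E\mathcal E\leq C\rho(1+\tau)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Each of (iv) and (v) implies (i), and (i) implies (ii) by letting $\varepsilon\to0$ in \cref{lem:necessary}. If (iii) holds, then $\frac d{ds}\norm{u(s+h)-u(s)}^2\leq0$ almost everywhere, which is (ii).

Assume (ii). Replacing $f(x;z)$ by $b^2f(x/b;z)$ scales trajectories by $b$ and preserves $\beta$ and $\eta$. So we may assume that $u(0)=0$, that $u$ is $\frac12$-Lipschitz, and that $\varepsilon\leq1$. If $u$ is differentiable at $s,s'\in(0,1)$, differentiating $r\mapsto\norm{u(s'+r)-u(s+r)}^2$ at zero gives $\ip{\dot u(s')-\dot u(s)}{u(s')-u(s)}\leq0$. The pairs $(u(s),-\dot u(s))$ therefore form a monotone graph. By \cref{lem:monotone}, it extends to a maximal monotone operator $A$ whose values have norm at most $\frac12$. This proves (iii).

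Let $A_K$ be the Yosida approximation of $A$ with $K=9/\varepsilon^2$, and let $\dot u_K=-A_K(u_K)$ with $u_K(0)=0$. As $\norm{A_K}\leq\frac12$, this curve stays in $\Ball$ on $[0,1]$. Since $A_K(u_K)\in A(u_K-A_K(u_K)/K)$, monotonicity gives
$$
    \frac d{ds}\norm{u_K-u}^2\leq-\frac2K\ip{A_K(u_K)+\dot u}{A_K(u_K)}\leq\frac1K.
$$
Hence $\norm{u_K-u}\leq\varepsilon/3$ on $[0,1]$.

For (iv), apply \cref{thm:sim} to $A_K$ with $\tau=1$, $\beta=1$, $\eta=1/\sqrt T$ and $\sigma^2=1/c$. Then $\delta=1/T$, and $\rho\to0$ as $T\to\infty$. By Markov's inequality, for large $T$, SGD stays within $\varepsilon/3$ of $u_K$ with probability at least $1-\varepsilon/2$.

For (v), apply \cref{thm:sim} with smoothness $\frac12$, $\eta=1$ and $\sigma^2=1/(cT)$. Again $\delta=1/T$ and $\rho\to0$, so the resulting run $(x_t)$ has the same guarantee. Add a scalar coordinate $r$, let $\alpha=\varepsilon/3$, and define
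$$
    \tilde f(x,r;i)\eqq F(x)+\psi\Bigl(5\sigma^2+\frac{\alpha(r+\alpha)}T-\sigma\ip{e_i-\bar e}x\Bigr),
$$
where $\psi$ vanishes on $(-\infty,0]$ and $\psi'(s)=\min\{1,s/(4\sigma^2)\}$ for $s\geq0$. These losses are convex, nonnegative and $1$-smooth. They all vanish at $(x_0,-D)$, where $D=\alpha+5/(c\alpha)$.

Start SGD on them at $(x_0,0)$. As long as $\ip{e_{i_t}-\bar e}{x_t}\leq\sigma$, we have $\psi'=1$, and its iterates are $(x_t,-\alpha t/T)$. The index $i_t$ is independent of $x_t$, so $\E\ip{e_{i_t}-\bar e}{x_t}^2\leq\E\norm{x_t}^2/n\leq C/n$. For large $n$, the condition therefore holds at all $T$ steps with probability at least $1-\varepsilon/2$. The three errors of $\varepsilon/3$ sum to $\varepsilon$.
\end{proof}

\section{Gaussian noise cannot sustain a rotation}
\label{sec:gauss}

The queue works because each recent sample remains identifiable in the iterate. This section shows that matching the covariance of the noise is not enough to reproduce its effect. We write $\mathcal W_2$ for the Wasserstein distance between the laws of two random vectors.

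\begin{theorem}
\label{thm:gauss}
Let $F$ be convex and $\beta$-smooth with a minimizer $x^\star$, and let $f(x;z)=F(x)-\ip zx$, where $z$ is a centered Gaussian vector with any covariance of trace $\sigma^2$. If $\eta\leq1/\beta$, then for all integers $1\leq h\leq t$,
$$
    \mathcal W_2(x_t,x_{t+h})\leq\Bigl(\frac{2h}t+3\sqrt{\beta\eta}\Bigr)\sqrt{\norm{x_0-x^\star}^2+\eta^2\sigma^2t}.
$$
\end{theorem}

Start from a minimizer, use the time $s=\delta t$ of \cref{thm:sim}, and let $\beta\eta\to0$. Then a curve that is followed in mean square has speed at most $2/\sqrt{cs}$. In particular, take the rotating instance of \cref{thm:sim} and replace its noise by Gaussian noise with the same covariance. The two runs separate by a constant in $\mathcal W_2$ within $O(1/(\eta\sigma)^2)$ steps, however small the stepsize is.

The proof replaces the deletion of updates by a change of speed, which Brownian scaling permits. Couplings of Brownian motions at different speeds were used for Wasserstein estimates by \citet{kuwada15}.

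\begin{proof}
Put $\Phi=\eta(F-F(x^\star))$, $\kappa=\eta\sigma$ and $S_t=\norm{x_0-x^\star}^2+\kappa^2t$. Let $B$ be a Brownian motion with $B_{k+1}-B_k=\eta z_k$, and let $\theta=1+h/t$. Starting from $x_0$, solve
$$
    dX_s=-\nabla\Phi(X_s)\,ds+dB_s,
    \qquad
    dY_s=-\theta\nabla\Phi(Y_s)\,ds+\sqrt\theta\,dB_s.
$$
Then $Y_s$ has the law of $X_{\theta s}$. Write $\varphi(s)=\E\Phi(X_s)\geq0$. It\^o's formula and convexity give $\int_0^t\varphi\leq S_t/2$. They also give
$$
    \frac d{ds}\E\norm{Y_s-X_s}^2\leq2(\theta-1)\bigl(\varphi(s)-\varphi(\theta s)\bigr)+(\sqrt\theta-1)^2\kappa^2,
$$
because $\ip{\theta\nabla\Phi(Y)-\nabla\Phi(X)}{Y-X}\geq(\theta-1)(\Phi(Y)-\Phi(X))$. Integrating, and using $\int_0^t\varphi(\theta s)\,ds\geq\frac1\theta\int_0^t\varphi$, we get
$$
    \mathcal W_2(X_t,X_{t+h})^2\leq\tfrac54(\theta-1)^2S_t.
$$

To compare $X$ with SGD, let $\hat X_s=x_k-(s-k)\nabla\Phi(x_k)+B_s-B_k$ for $s\in[k,k+1]$. With $G=\nabla\Phi(x_k)-\nabla\Phi(X_s)$, cocoercivity gives
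$$
    \frac d{ds}\norm{\hat X_s-X_s}^2\leq-\frac2{\beta\eta}\norm G^2+2\norm G\norm{\hat X_s-x_k}\leq\frac{\beta\eta}2\norm{\hat X_s-x_k}^2.
$$
Here $\E\norm{\hat X_s-x_k}^2\leq\E\norm{\nabla\Phi(x_k)}^2+\kappa^2$. Cocoercivity also gives $\E\norm{x_{k+1}-x^\star}^2\leq\E\norm{x_k-x^\star}^2-\E\norm{\nabla\Phi(x_k)}^2+\kappa^2$, so $\sum_{k<t}\E\norm{\nabla\Phi(x_k)}^2\leq S_t$. Hence $\E\norm{x_t-X_t}^2\leq\beta\eta S_t$ for every $t$. Since $S_{t+h}\leq2S_t$, the triangle inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Attia et~al.(2025)]{attia25} A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. \emph{NeurIPS}, 2025.
\bibitem[Bauschke and Combettes(2017)]{bc17} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
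\bibitem[Ben~Arous et~al.(2022)]{bgj22} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. \emph{NeurIPS}, 2022.
\bibitem[Blanc et~al.(2020)]{blanc20} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem[Bogdan et~al.(2015)]{slope15} M.~Bogdan, E.~van~den Berg, C.~Sabatti, W.~Su, and E.~J. Cand\`es. SLOPE: Adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 2015.
\bibitem[Brezis(1973)]{brezis73} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem[Chaudhari and Soatto(2018)]{cs18} P.~Chaudhari and S.~Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. \emph{ICLR}, 2018.
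\bibitem[Daniilidis et~al.(2010)]{dls10} A.~Daniilidis, O.~Ley, and S.~Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.}, 2010.
\bibitem[Dauber et~al.(2020)]{dfkl20} A.~Dauber, M.~Feder, T.~Koren, and R.~Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. \emph{NeurIPS}, 2020.
\bibitem[Derezi\'nski and Dong(2026)]{dd26} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem[Durand-Cartagena and Lemenant(2019)]{dl19} E.~Durand-Cartagena and A.~Lemenant. Self-contracted curves are gradient flows of convex functions. \emph{Proc. Amer. Math. Soc.}, 2019.
\bibitem[Fan and Wang(2026)]{fw26} Z.~Fan and L.~Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.
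\bibitem[Fitzpatrick(1988)]{fitz88} S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20, 1988.
\bibitem[Friz et~al.(2015)]{fgl15} P.~Friz, P.~Gassiat, and T.~Lyons. Physical Brownian motion in a magnetic field as a rough path. \emph{Trans. Amer. Math. Soc.}, 2015.
\bibitem[Hardt et~al.(2016)]{hrs16} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Harvey et~al.(2019)]{harvey19} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem[Hu et~al.(2018)]{hwl18} B.~Hu, S.~Wright, and L.~Lessard. Dissipativity theory for accelerating stochastic variance reduction: A unified analysis of SVRG and Katyusha using semidefinite programs. \emph{ICML}, 2018.
\bibitem[Hu and Ouyang(2026)]{ho26} H.~Hu and Y.~Ouyang. Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831, 2026.
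\bibitem[Johnson and Zhang(2013)]{jz13} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Kovalev et~al.(2020)]{kovalev20} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. \emph{ALT}, 2020.
\bibitem[Kuwada(2015)]{kuwada15} K.~Kuwada. Space-time Wasserstein controls and Bakry--Ledoux type gradient estimates. \emph{Calc. Var. Partial Differential Equations}, 2015.
\bibitem[Li et~al.(2017)]{lte17} Q.~Li, C.~Tai, and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem[Li et~al.(2022)]{lwa22} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Schliserman and Koren(2026)]{sk26} M.~Schliserman and T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
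\bibitem[Sebbouh et~al.(2019)]{sebbouh19} O.~Sebbouh, N.~Gazagnadou, S.~Jelassi, F.~Bach, and R.~M. Gower. Towards closing the gap between the theory and practice of SVRG. \emph{NeurIPS}, 2019.
\bibitem[Shamir and Zhang(2013)]{sz13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Tan et~al.(2016)]{tan16} C.~Tan, S.~Ma, Y.-H. Dai, and Y.~Qian. Barzilai--Borwein step size for stochastic gradient descent. \emph{NeurIPS}, 2016.
\bibitem[Taylor et~al.(2017)]{thg17} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 2017.
\end{thebibliography}

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Application: the stepsize threshold of SVRG}
\label{app:svrg}

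Let $F=\frac1n\sum_{i=1}^nf_i$. Epoch $k+1$ of SVRG starts at the snapshot $x_0=\tilde x_k$ and makes $m$ steps
$$
    x_{t+1}=x_t-\eta\bigl(\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x_k)+\nabla F(\tilde x_k)\bigr)
$$
with independent uniform indices. We consider the choice $\tilde x_{k+1}=x_m$, which is Option~I of \citet{jz13}. An epoch is a run of SGD on convex losses, so our construction applies to it.

\begin{theorem}
\label{thm:svrg}
There is an absolute constant $C$ with the following property. Let $m\geq C$, $n\geq\sqrt m$ and $\eta\geq C(\log\log m)^2/(\beta\log m)$. Then there are $\beta$-smooth and $\frac5{\eta m}$-strongly convex functions $f_1,\ldots,f_n$ on a Hilbert space, with a common minimizer $x^\star$, and a point $\tilde x_0\neq x^\star$, such that for every $k\geq1$,
$$
    \Pr\Bigl[F(\tilde x_k)-F(x^\star)\geq4^k\bigl(F(\tilde x_0)-F(x^\star)\bigr)\Bigr]\geq(1-m^{-1/3})^k.
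$$
In particular, the expected excess risk grows exponentially.
\end{theorem}

Stepsizes $\eta\leq1/(18\beta(3+\log m))$ always give linear convergence (\cref{lem:safe}), so the threshold is sharp up to $(\log\log m)^2$. Our constant $C$ is very large. The theorem limits dimension-free guarantees, and it does not predict failure at practical sizes.

The instance is a chain of blocks. In each epoch, the noise steers one block along a template whose loss spikes at step $m$. The snapshot records the spike and turns it into stronger noise for the next block. By scaling the losses we take $\eta=1$, and we put $\mu=5/m$. Throughout, $L$ is a sufficiently large integer and $\Lambda\eqq L^{6L}$.

\subsection{Templates that peak at the end of an epoch}

Let $\chi$ be the differentiable function with $\chi=0$ on $(-\infty,\frac13]$, $\chi''=3$ on $(\frac13,\frac23)$, and $\chi'=1$ on $[\frac23,\infty)$. A \emph{stage of scale $h$} consists of numbers $W,\nu>0$, a linear functional $\ell$ on a Hilbert space $V$, and a curve of tuples $(v_t,g_t,U_t,a_t)_{t\in[0,m]}$ that satisfies \eqref{eq:template} and the following conditions. With $q(v)\eqq\frac\nu2\norm v^2+\frac W2\ell(v)^2+W\chi(\ell(v))$,
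\begin{gather}
    \dot v_t=-g_t-\nabla q(v_t),\quad\ell(v_m)=1,\quad\norm{a_t}\leq c_0,\quad U_t\geq0,\quad U_t-\ip{g_t}{v_t}\leq\tfrac12,\label{eq:stage1}\\
    \norm{v_t}^2\leq h,\qquad\max\bigl\{\norm{g_t}^2,\ \norm{\dot v_t}^2,\ (1+W)^2\norm\ell^2,\ \mathrm{Lip}(a),\ \mathrm{Lip}(\dot v)^{2/3}\bigr\}\leq\Lambda/h.\label{eq:stage2}
\end{gather}

\begin{lemma}
\label{lem:stage}
For every $0<h\leq m$ there is a \emph{resetting} stage, with $W=\frac1{12}$ and $\nu=1/h$. There is also an \emph{amplifying} stage, with $W=c_1L$, $\nu=\mu$ and $v_0=0$, where $c_1\in(0,1)$ is an absolute constant.
\end{lemma}

\begin{proof}
For the resetting stage, take $V=\R$, $\ell(v)=v/\sqrt{Wh}$, and the constant tuple $v_t=\sqrt{Wh}$, $g_t=-\nabla q(v_t)$, $U_t=0$, $a_t=0$. Then $-\ip{g_t}{v_t}=3W=\frac14$, and the other conditions are immediate.

For the amplifying stage, we construct $v$, $a$ and $\ell$, define $g$ by \eqref{eq:stage1}, and set
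$$
    U_t\eqq\frac14+\int_0^t\bigl(\ip{g_r}{\dot v_r}+\omega(a_r,\dot a_r)\bigr)dr.
$$
Fix times $t$ and $s$, in either order. For Lipschitz curves $p$ and $x$, write $\Delta p=p_s-p_t$ and $\cB[p,x]=\int_t^s\ip{p_r-p_t}{\dot x_r}\,dr$. Then $\cB[p,x]+\cB[x,p]=\ip{\Delta p}{\Delta x}$, and $\cB[p,x]\geq0$ for nondecreasing scalar curves. Condition \eqref{eq:template} for the pair $(t,s)$ reads $\cB[g,v]+\cB[\iu a,a]\geq0$. The function $r^2/2+\chi(r)$ is $4$-smooth, so it suffices to prove
\begin{align}\label{eq:goal}
    \cD\eqq\cB[-\dot v-\mu v,v]+\cB[\iu a,a]\geq2W\ell(\Delta v)^2.
\end{align}
The quantity $\cD$ is quadratic in $(v,a)$ and additive over orthogonal components. For $1\leq j\leq L$, let $d_j=hL^{-5j}$ and $\phi_j(t)=\max\{0,1-(m-t)/d_j\}$, and put
$$
    \Sigma\eqq\sum_j(\Delta\phi_j)^2,\qquad X\eqq\sum_{j<k}\cB[\phi_k,\phi_j^2].
$$
We use three kinds of components.

\emph{Timers.} Fix a smooth function $o$ that is supported in $[-2,2]$, is nondecreasing on $(-\infty,0]$, and has $o'\geq1$ on $[-1,0]$. For each $j$, define $z_t\in L^2(0,\infty)$ by $z_t(r)=e^{\mu r}o((t+r-m)/d_j)$. Its derivative in $r$ is $z_t'=\dot z_t+\mu z_t$. Take
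$$
    v_t=z_t-z_0,\qquad a_t=\sqrt{d_j/2}\,z_t'+\iu z_t/\sqrt{2d_j}.
$$
Since $e^{\mu r}\leq e^{10}$ on the support, $\norm{z_t}^2\leq Cd_j$, $\norm{\dot z_t}^2\leq C/d_j$ and $\norm{a_t}\leq C$. Integrating by parts,
$$
    \cD=-\cB[z',z]+\tfrac12\bigl(\cB[z',z]-\cB[z,z']\bigr)=-\tfrac12\ip{\Delta z'}{\Delta z}=\tfrac14\bigl(\Delta z(0)\bigr)^2\geq\tfrac14(\Delta\phi_j)^2.
$$

\emph{Levers.} Let $b_1,\ldots,b_L$ be linearly independent vectors with $\ip{b_j}{b_k}=\mathbf 1[j=k]-\frac1{L+1}$. Take $v_t=\sum_j\sqrt{d_j}\,\phi_j(t)^2b_j$ and $a_t=0$. Then $\dot v=\sum_k2\phi_kb_k/\sqrt{d_k}$, and
$$
    \cD=-2\sum_{j,k}\ip{b_j}{b_k}\sqrt{d_j/d_k}\,\cB[\phi_k,\phi_j^2]-\frac\mu2\norm{\Delta v}^2\geq-5\Sigma+16LX.
$$
Indeed, the diagonal terms sum to at least $-4\Sigma$, and the last term is at least $-2\mu d_1\Sigma\geq-\Sigma$. The off-diagonal terms are nonnegative, and for $j<k$ their coefficient is at least $2L^{5/2}/(L+1)\geq16L$.

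\emph{Loop.} Let $\theta_j=\min\{1,2\phi_j^2\}$, and take $v_t=0$ and $a_t=\sum_j\iu^j\theta_j(t)\in\mathbb C$. The function $\theta_j$ rises from $0$ to $1$ within $I_j\eqq[m-d_j,m-d_{j+1}]$, where $d_{L+1}\eqq0$. So $a$ walks around a unit square, one edge at a time. Since $\omega(\iu^j,\iu^k)=\sin\frac{\pi(k-j)}2$ and $0\leq\cB[\theta_k,\theta_j]\leq8\cB[\phi_k,\phi_j^2]$,
$$
    \cD=\sum_{j<k}\sin\tfrac{\pi(k-j)}2\bigl(\Delta\theta_j\Delta\theta_k-2\cB[\theta_k,\theta_j]\bigr)\geq S-16X,
    \qquad
    S\eqq\sum_{j<k}\sin\tfrac{\pi(k-j)}2\,|\Delta\theta_j||\Delta\theta_k|.
$$
Let $p$ be the number of intervals $I_j$ that lie between $t$ and $s$. The sequence $|\Delta\theta_j|$ is supported on consecutive indices, and equals $1$ there except possibly at the two ends. As $S$ is affine in each entry, the fractional entries can be rounded to $0$ or $1$ without increasing it. This leaves a run of $p'\geq p$ ones, for which the sum is $\frac12(p'-\sin\frac{\pi p'}2)$. Hence $S\geq\max\{0,\frac{p-1}2\}$.

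\emph{Assembly.} Take the orthogonal sum of the $L$ timers scaled by $\sqrt{24/L}$, the levers scaled by $1/\sqrt L$, and the loop. Then $\cD\geq\Sigma/L+S$. Let $\ell$ be the functional on the lever coordinates with $\ell(v_t)=\frac1L\sum_j\phi_j(t)^2$.

On $I_j$ we have $\sum_k\dot\phi_k\leq2\dot\phi_j$, so $\sum_k|\Delta\phi_k|\leq2(p+2)\max_j|\Delta\phi_j|$. The square of this bound is at most $36\Sigma$ if $p\leq1$, and at most $16p^2\leq64LS$ if $p\geq2$. Consequently,
$$
    \cD\geq\frac1{64L}\Bigl(\sum_k|\Delta\phi_k|\Bigr)^2\geq\frac L{256}\,\ell(\Delta v)^2.
$$
Now multiply $v$ and $a$ by a small absolute constant $b$, and divide $\ell$ by $b$. This gives \eqref{eq:goal} with $W=b^2L/512$, as well as $\norm{a_t}\leq Cb\leq c_0$.

Only the timers move at time zero, so $|\ip{g_0}{v_t}|\leq Cb^2$. Applying \eqref{eq:template} to the pairs $(0,t)$ and $(t,0)$ gives $U_t\geq\frac14-Cb^2$ and $U_t-\ip{g_t}{v_t}\leq\frac14+Cb^2$, which completes \eqref{eq:stage1}. Finally, $\norm{v_t}^2\leq Cd_1\leq h$, and each term of the maximum in \eqref{eq:stage2} is at most $\mathrm{poly}(L)/d_L\leq\Lambda/h$.
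\end{proof}

\subsection{Chaining the stages}

\begin{proof}[Proof of \cref{thm:svrg}]
\emph{The losses.} Set
$$
    R=\lceil\log_2L\rceil,\qquad N=\Lambda^{2R+4},\qquad\gamma=\frac{100}{c_1L},\qquad\lambda=\frac1{\gamma N^2}.
$$
Since $\log N=O(L\log^2L)$, we can choose $L=\Theta(\log m/(\log\log m)^2)$ with $N^{100}\leq m$. For $k\geq0$, let $r$ be the remainder of $k$ modulo $R+1$. Block $k$ uses a stage of scale $h_k=m\Lambda^{2(r-R-1)}$, which is resetting if $r=0$ and amplifying otherwise. Thus $\Lambda^2m/N\leq h_k\leq m/\Lambda^2$, and by \eqref{eq:stage2} each stage is a template. Let $\Psi_\gamma^k$ and $H_k$ be the corresponding functions of $x^k=(v^k,\xi^k)$, as in \eqref{eq:H}. Then $H_k\geq\frac{W_k}2\ell_k(v^k)^2$, and $H_k(0)=0$ by \cref{lem:function}(ii).

Let $s_0=1$ and $s_{k+1}^2=\gamma W_ks_k^2$. Write a point of the orthogonal sum of the blocks as $x=(s_kx^k)_{k\geq0}$, and define
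$$
    f_i(x)\eqq\sum_{k\geq0}s_k^2\Bigl[\frac{\nu_k}2\norm{v^k}^2+\frac{W_k}2\ell_k(v^k)^2+\frac\lambda2\norm{\xi^k}^2+\Psi_\gamma^k(x^k)+W_k\chi\bigl(\ell_k(v^k)+\gamma y_i^{k+1}\bigr)\Bigr].
$$
These functions are nonnegative and $\mu$-strongly convex, and they vanish at $x^\star=0$. The terms with $\chi$ act on disjoint coordinates, and as functions of $x$ they are $(3W_k\norm{\ell_k}^2+3\gamma)$-smooth. So each $f_i$ is $6\gamma$-smooth, and $6\gamma\leq\beta$ by the assumption on the stepsize. The initial point has $v^0=\sqrt{W_0h_0}$ and is zero elsewhere. Then $F(\tilde x_0)=\frac32W_0=\frac32s_1^2/\gamma$.

\emph{Good epochs.} Call a step a \emph{repeat} if its index occurs among the preceding $N^3$ steps, including those of earlier epochs. Call an epoch \emph{good} if it has at most $m/N^3$ repeats, and none of its indices occurs three times among the preceding $N^3$ steps. Conditionally on the past, the first requirement fails with probability at most $N^6/n$, by Markov's inequality. The second fails in the first $N^3$ steps with probability at most $N^6/n$, and later with probability at most $m(N^3/n)^3$. These sum to at most $m^{-1/3}$.

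We show by induction that if the first $k$ epochs are good, then at $\tilde x_k$:
\begin{enumerate}[nosep,label=(\alph*)]
    \item $H_j(x^j)\leq W_j/72$, and hence $|\ell_j(v^j)|\leq\frac16$, for $j<k$;
    \item $|\ell_k(v^k)-1|\leq\frac16$ and $\norm{x^k}\leq2\sqrt{h_k}$;
    \item $v^j=0$, $w^j=0$ and $y^j\leq0$, for $j>k$;
    \item every cell has norm at most $4$.
\end{enumerate}
This holds for $k=0$. Assume it for $k$, and let the next epoch be good.

\emph{The update.} Since $4\gamma\leq\frac16$, at the snapshot we have $\chi'(\ell_j(v^j)+\gamma y_i^{j+1})=\mathbf 1[j=k]$ for every $i$. Let $\pi_t^j\in[0,1]$ be the same expression at $x_t$ with $i=i_t$, and let $\pi_t^{-1}=0$. By the choice of $s_j$, the update is
\begin{align}\label{eq:block}
    x_{t+1}^j=x_t^j-\nabla H_j(x_t^j)+p_t^j-\pi_t^{j-1}e_{i_t}+\mathbf 1[j=k+1](e_{i_t}-\bar e),
\end{align}
where $p_t^j=W_j\bigl(\chi'(\ell_j(v_t^j))-\pi_t^j\bigr)\ell_j$.

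By \cref{lem:function}(iii), the cells of every block obey $\norm{\xi_{t+1,i}}\leq(1-\lambda)\norm{\xi_{t,i}}+\mathbf 1[i=i_t]+1/n$. The same was true in the earlier epochs, and the cells started at zero. Since $1/\lambda\leq N^2$, we get $\norm{\xi_t}\leq2N^2$. Also, $\norm{\xi_{t,i}}$ is at most $1/N$ plus the number of occurrences of $i$ in the last $N^3$ steps. So (d) holds throughout the epoch, and
\begin{align}\label{eq:perturb}
    \sum_{t<m}\norm{p_t^j}\leq3\gamma W_j\norm{\ell_j}\sum_{t<m}|y_{t,i_t}^{j+1}|\leq\sqrt{\frac\Lambda{h_j}}\cdot\frac{2m}N\leq\frac{\sqrt{h_j}}\Lambda.
\end{align}

\emph{Inactive blocks.} While (a) holds, $\pi_t^j=0$ and $p_t^j=0$ for all $j<k$. These blocks then perform gradient descent on $H_j$, which preserves (a). In a block $j\geq k+2$, the vector $p_t^j$ vanishes, and so does $\nabla\Psi_\gamma^j$ by \cref{lem:function}(ii). Hence \eqref{eq:block} preserves (c).

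\emph{Block $k$ switches off.} This block performs gradient descent on $H_k$ with perturbations $p_t^k$. By nonexpansiveness and \eqref{eq:perturb}, it stays within $\sqrt{h_k}/\Lambda$ of the unperturbed run. That run has $H_k\leq2h_k/t$, and so $\ell_k^2\leq48h_k/t$. Let $\tau\eqq\lceil10^4h_k\rceil\leq m/2$. For $t\geq\tau$ we get $|\ell_k(v_t^k)|\leq\frac1{12}+\Lambda^{-1/2}\leq\frac16$, and therefore $\pi_t^k=0$ and $p_t^k=0$. From time $\tau$ on, the block thus performs exact gradient descent from a point of norm at most $3\sqrt{h_k}$. It ends with $H_k\leq9h_k/m\leq W_k/72$, which is (a) for this block.

\emph{Block $k+1$ follows its stage.} Write $h=h_{k+1}$. The map $v\mapsto v-\nabla q(v)$ is nonexpansive and fixes zero, and $\norm{\nabla_v\Psi_\gamma^{k+1}}\leq\sup_t\norm{g_t}$. So $\norm{v_\tau^{k+1}}\leq\tau\sqrt{\Lambda/h}+\sqrt h/\Lambda$. From time $\tau$ on, \eqref{eq:block} is the recursion of \cref{lem:track}, which we apply with the tuples of the stage at times $\tau,\ldots,m$.

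If the stage is amplifying, then $\tau\leq Ch/\Lambda^2$ and the stage starts at zero, so the initial distance is at most $C\sqrt h/\Lambda$. If it is resetting, the initial distance is at most $C(m/h)\sqrt{\Lambda h}$, and the lemma multiplies it by at most $e^{-m/(4h)}$. Since $m/h\geq\Lambda^2$, the product is at most $\sqrt h/\Lambda$. By \eqref{eq:stage2}, \eqref{eq:perturb} and $\Lambda/h\leq N/m$, the remaining terms satisfy
$$
    \sum_t\norm{r_t}\leq\frac{\sqrt h}\Lambda+m\Bigl(\frac Nm\Bigr)^{3/2},
    \qquad
    \mathcal E\leq N+\frac m{\gamma N}+N^2\Bigl(\frac m{N^3}+\frac mn+\frac{N^3}m\Bigr)\leq\frac{CLh}{\Lambda^2}.
$$
The block therefore ends within $C\sqrt{Lh}/\Lambda$ of the endpoint $(v_m,0)$ of its stage. So its norm is at most $2\sqrt h$, and $|\ell_{k+1}(v^{k+1})-1|\leq C\sqrt{L/\Lambda}\leq\frac16$. This is (b), and the induction is complete.

\emph{Growth.} By (b), $F(\tilde x_k)\geq\frac12(\frac56)^2W_ks_k^2\geq s_{k+1}^2/(3\gamma)$. The ratio $s_{k+1}^2/s_1^2=\prod_{j=1}^k\gamma W_j$ has $R$ factors equal to $100$ before each factor $\gamma/12$. Since $100^R\gamma/12\geq20^{R+1}$, the ratio is at least $20^k$. Hence $F(\tilde x_k)\geq\frac29\cdot20^kF(\tilde x_0)\geq4^kF(\tilde x_0)$ for $k\geq1$.
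\end{proof}

Randomness was used only to make the epochs good. If $m=n$ and each epoch visits the components in an arbitrary order without replacement, then all epochs are good, and the divergence is deterministic.

\section{Auxiliary lemmas}
\label{app:aux}

The first two lemmas are standard; see \citet{bc17} and \citet[Chapter~II]{brezis73}.

\begin{lemma}
\label{lem:smooth}
Let $f$ be convex and $\beta$-smooth on a Hilbert space. Then $\ip{\nabla f(x)-\nabla f(y)}{x-y}\geq\frac1\beta\norm{\nabla f(x)-\nabla f(y)}^2$, and $x\mapsto x-\eta\nabla f(x)$ is nonexpansive for $0<\eta\leq2/\beta$. For $\eta\leq1/\beta$, gradient descent does not increase $f$, and $f(x_t)-f(x^\star)\leq\norm{x_0-x^\star}^2/(2\eta t)$. If $\Psi$ is convex and Lipschitz, then its Moreau envelope $\Psi_\gamma$ is convex and $\gamma$-smooth, and $G=\nabla\Psi_\gamma(x)$ belongs to $\partial\Psi(x-G/\gamma)$.
\end{lemma}

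\begin{lemma}
\label{lem:monotone}
A monotone operator whose values lie in a closed ball has a maximal monotone extension whose values lie in the same ball. If $A$ is maximal monotone and $K>0$, then there is a monotone $K$-Lipschitz map $A_K$, its Yosida approximation, such that $A_K(u)\in A(u-A_K(u)/K)$ for all $u$.
\end{lemma}

The last lemma is a routine consequence of the suffix averaging of \citet{sz13}. We include it only to show how close \cref{thm:svrg} is to optimal.

\begin{lemma}
\label{lem:safe}
Let each $f_i$ be convex and $\beta$-smooth, let $F$ be $\mu$-strongly convex, and let $\eta\leq1/(18\beta(3+\log m))$. Then each epoch of SVRG with last-iterate snapshots divides $\E[\norm{\tilde x_k-x^\star}^2+\eta m(F(\tilde x_k)-F(x^\star))]$ by at least $1+\theta$, where $\theta=\min\{1,\eta\mu m\}$.
\end{lemma}

\begin{proof}
Within an epoch, write $\Delta_t=\E[F(x_t)-F(x^\star)]$ and $r_t=\E\norm{x_t-x^\star}^2$. Let $G$ be the largest second moment of the gradient estimator at $x_0,\ldots,x_m$. \citet{jz13} show that $G\leq4\beta(\Delta_0+\max_t\Delta_t)$. For $T\leq m$, suffix averaging, in the form of \citet[Lemma~5]{sk26}, gives
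\begin{align}\label{eq:suffix}
    \Delta_T\leq\frac1{T+1}\sum_{t=0}^T\Delta_t+\frac\eta2(2+\log m)G.
\end{align}
By the regret bound against $x_0$, the average is at most $\Delta_0+\eta G/2$. With $X=\eta(3+\log m)G$, we get $\max_t\Delta_t\leq\Delta_0+X/2$. Thus $X\leq\frac29(2\Delta_0+X/2)$, that is, $X\leq\Delta_0/2$.

Next, $r_{t+1}\leq(1-\theta/m)r_t-2\eta\Delta_t+\eta^2G$, which also implies $r_t\geq r_m-m\eta^2G$. Summing over $t<m$ gives $(1+\theta)r_m+2\eta\sum_{t<m}\Delta_t\leq r_0+2m\eta^2G$. By \eqref{eq:suffix}, $m\Delta_m\leq\sum_{t<m}\Delta_t+m\eta(2+\log m)G$. Together,
$$
    (1+\theta)r_m+2\eta m\Delta_m\leq r_0+2\eta mX\leq r_0+\eta m\Delta_0.\qedhere
$$
\end{proof}

\end{document}
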